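\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\Pc}{P_{\mathrm{c}}}
\newcommand{\Pq}{P_{\mathrm{q}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Correlation-Assisted Wiretap Coding\\
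with a Quantum Auxiliary System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret communication over a finite-dimensional quantum wiretap
channel when sender, receiver and eavesdropper also share a noisy state.
The lower bound of Cai and Winter on this capacity, and the stronger one
that follows from work of Anshu, Hayashi and Warsi, use classical
auxiliary variables. We prove a single-letter bound with an additional
quantum auxiliary system, which contains both.
Our bound equals the capacity of the ideal channel assisted by any number
of equally dephased Bell pairs. If these noisy entangled pairs outnumber
the transmitted qubits, the earlier bounds miss the capacity at every
finite block length.
When the eavesdropper holds both environments, our bound is also tight for
every degradable channel assisted by a pure bipartite state, or by a
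degradable state of sufficiently small local entropy.
Finally, for each $k$ there are examples, of growing dimension, in which
the earlier bounds on up to $k$ letters are arbitrarily close to zero,
while ours is arbitrarily large and equals the capacity.
\end{abstract}

\section{Introduction}
A state shared in advance can support private communication in two ways.
It may supply a secret key, and its entanglement may increase the number
of bits that the channel carries. The second effect is well understood for
pure entanglement \cite{BSST,Shor}. For mixed states the general capacity
formula is regularised, even if the channel is ideal \cite{HHHLT}.
Single-letter formulas are known for restricted encoders \cite{ZZS,WH},
and Wang has recently characterised the states that raise the classical
capacity of some channel \cite{Wang}.

Cai and Winter \cite{CW} combined both effects in one model, by adding a
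tripartite state $\zeta^{A'B'E'}$ to a quantum wiretap channel
$\cN:A\to BE$ \cite{Wyner,Devetak,CWY}. Using Gel'fand-Pinsker coding
\cite{GP}, they achieved the rate
\begin{equation}
  \label{eq:CW}
  I(V:BB')-\max\{I(V:EE'),\,I(V:A'')\},
\end{equation}
where $V$ is classical and $A''$ purifies Alice's share of $\zeta$.
Their model is an instance of the fully quantum Gel'fand-Pinsker wiretap
channel. For the latter, Anshu, Hayashi and Warsi \cite{AHW}, extending
\cite{GCP}, proved a bound with two classical auxiliary variables. It
contains Eq.~\eqref{eq:CW} and is the best general single-letter bound
that we know of.

Here we improve both bounds by adding a quantum auxiliary system $R$
(Theorem~\ref{thm:main}). In the case of Eq.~\eqref{eq:CW}, the coherent
information $I(R\rangle BB'V)$ is added to Bob's term, the positive part
of $I(R\rangle A''V)$ is added to $I(V:A'')$, and Eve's term is unchanged.
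All three bounds have the capacity as their regularisation, so their
merit lies in what they give without regularising. We prove matching
converses for the ideal channel with dephased Bell pairs, and for two
classes of degradable channel-state pairs. In the first case, if there are
more pairs than transmitted qubits, one letter of the new bound exceeds
every finite block of the old ones.

Several earlier ideas enter. A quantum auxiliary system occurs in
Dupuis's theorem on entanglement-assisted Gel'fand-Pinsker coding
\cite{Dupuis}, and in the work of Wilde and Hsieh on entanglement
generation from a channel and a state \cite{WildeHsieh}. Our proof
converts $R$ into a classical variable with the entanglement-of-assistance
measurement of Smolin, Verstraete and Winter \cite{SVW}. The converse for
dephased pairs combines Mrs.~Gerber's lemma \cite{WZ} with Frenkel's
integral formula \cite{Frenkel}; quantum forms of that lemma were studied
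in \cite{HR}. The closest work on these states is Wilde's analysis of
their static resource trade-off \cite{Wilde}, which gives an exact
one-copy optimisation and the entanglement gain at vanishing quantum
communication.

Sections~\ref{sec:scenario} and~\ref{sec:prelim} fix the model and state
the results we quote. The coding theorem is in Section~\ref{sec:main}, the
converses and separations are in Section~\ref{sec:tight}, and
Section~\ref{sec:discussion} looks at examples.

\section{Communication scenario}
\label{sec:scenario}
We use the model of \cite{CW}. All Hilbert spaces have finite dimension,
all alphabets are finite, and channels are completely positive and trace
preserving (cptp) maps. Identity maps and tensor product signs are often
omitted.

\begin{definition}
An \emph{assisted wiretap channel} $(\cN,\zeta)$ consists of a channel
$\cN:A\to BE$ and a state $\zeta^{A'B'E'}$. Alice controls $A$ and $A'$,
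Bob obtains $\hB=BB'$, and Eve obtains $\hE=EE'$.
\end{definition}

\begin{definition}
An \emph{$(n,\lambda,\mu)$-code} with $M$ messages consists of channels
$\cE_m:{A'}^n\to A^n$ and a POVM $(D_m)$ on $\hB^n$. The states
$\omega_m=(\cN^{\ox n}\circ\cE_m)\zeta^{\ox n}$ must satisfy, for some
state $\sigma$,
\begin{align*}
  \frac1M\sum_m\Tr\omega_m^{\hB^n}D_m&\geq1-\lambda,\\
  \frac1M\sum_m\bigl\|\omega_m^{\hE^n}-\sigma\bigr\|_1&\leq\mu.
\end{align*}
\end{definition}

If $M(n,\lambda,\mu)$ is the largest size of such a code, the
\emph{assisted private capacity} is
\[
  P(\cN,\zeta)=\inf_{\lambda,\mu>0}\liminf_{n\to\infty}
  \frac1n\log M(n,\lambda,\mu).
\]

\section{Preliminaries}
\label{sec:prelim}
Logarithms are binary, $h$ is the binary entropy, and
$[x]_+=\max\{x,0\}$. We write $S$ for the von Neumann entropy, $D$ for the
relative entropy, and $I(R\rangle F)=S(F)-S(RF)$ for the coherent
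information. Let $\cN_B=\Tr_E\circ\cN$, and put $I_c(\rho)=I(R\rangle B)$
for the output of $\cN_B$ on a purification $\varphi_\rho^{RA}$ of $\rho$.

We may assume that $\zeta^{A'}$ has full rank. Fix a purification
$\phi_0^{A'A''}$ of it with $A''\simeq A'$, and let $\alpha=\phi_0^{A''}$.
There is a unique channel $\cZ:A''\to B'E'$ with $\cZ(\phi_0)=\zeta$.
By \cite[Eq.~(5) and Remark~4]{CW},
\begin{equation}
  \label{eq:multi}
  P(\cN,\zeta)=\sup_n\frac1n\sup\bigl(I(M:\hB^n)-I(M:\hE^n)\bigr).
\end{equation}
Here $M$ labels an ensemble of inputs $\eta_m$ to $(\cN\ox\cZ)^{\ox n}$,
each with marginal $\alpha^{\ox n}$ on ${A''}^n$. In particular,
\begin{equation}
  \label{eq:block}
  P(\cN^{\ox n},\zeta^{\ox n})\leq nP(\cN,\zeta).
\end{equation}

\begin{definition}
A \emph{test state} for $(\cN,\zeta)$ is a state
\[
  \beta=\sum_{u,v}q(u,v)\proj{uv}^{UV}\ox\beta_{uv}^{RAA''}
\]
with $\beta^{A''}=\alpha$, where $R$ is any quantum system. We write
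$W=UV$ and $\gamma=(\cN\ox\cZ)\beta$, and define
\[
  L(\beta)=I(V:\hE|U)_\gamma
   +\max\{I(U:\hB)_\gamma,\,I(U:A'')_\beta\}.
\]
\end{definition}

Applied to $\cN\ox\cZ$, the theorem of Anshu, Hayashi and Warsi
\cite[Thm.~1]{AHW} says that every test state with trivial $R$ satisfies
\begin{equation}
  \label{eq:AHW}
  P(\cN,\zeta)\geq I(W:\hB)_\gamma-\max\{L(\beta),I(W:A'')_\beta\}.
\end{equation}
(They write the right hand side as a minimum of three terms.) We call its
supremum $\Pc(\cN,\zeta)$. For trivial $U$ it is Eq.~\eqref{eq:CW}, the
main theorem of \cite{CW}.

We need two more results. The first is the asymptotic entanglement of
assistance \cite[Thm.~1 and its proof]{SVW}. For a pure state $\psi^{RFT}$
there are rank-one POVMs on $R^m$, with finitely many outcomes $Y$, such
that $S(F^m|Y)\geq m\min\{S(F),S(T)\}-o(m)$. Since $S(T)=S(RF)$, this
means that on $m$ copies of any state of $RF$ they achieve
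\begin{equation}
  \label{eq:SVW}
  I(Y:F^m)\leq m[I(R\rangle F)]_++o(m).
\end{equation}
The second is Frenkel's formula \cite{Frenkel}. If the support of the
state $\rho$ lies in that of the state $\sigma$, then
\begin{equation}
  \label{eq:Frenkel}
  D(\rho\|\sigma)=\frac1{\ln2}\int_{-\infty}^{\infty}
  \frac{\Tr\bigl(\sigma+v(\rho-\sigma)\bigr)_-}{v^2\,|1-v|}\,dv,
\end{equation}
where $X_-=(|X|-X)/2$.

\section{Main result}
\label{sec:main}
Any measurement of $R$ produces a further classical variable for use in
Eq.~\eqref{eq:AHW}. Every rank-one measurement favours Bob over Eve by at
least the coherent information. We are therefore free to choose one that
reveals little about $A''$, and the following conditional form of
Eq.~\eqref{eq:SVW} provides it.

\begin{lemma}
\label{lem:measure}
Let $\beta$ be a test state and $\epsilon>0$. For all large $n$ there are
finite rank-one POVMs on $R^n$, one for each $w^n$, whose outcome $Y$ on
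$\beta^{\ox n}$ satisfies
\[
  I(Y:{A''}^n|W^n)\leq n[I(R\rangle A''W)_\beta]_++n\epsilon.
\]
\end{lemma}

\begin{proof}
Let $\cW$ be the alphabet of $W$, and put $a=I(R\rangle A''W)_\beta$ and
$b=\log|R|$. Fix $\tau\in(0,1)$ and an integer $\ell>|\cW|$. Set
$\ell_w=\lfloor\ell q(w)\rfloor$ and
$\Psi=\bigotimes_w(\beta_w^{RA''})^{\ox\ell_w}$. As
$|I(R\rangle A'')_{\beta_w}|\leq b$, the coherent information of $\Psi$ is
at most $\ell a+b|\cW|$.

Let $m=\lfloor(1-\tau)n/\ell\rfloor$. With probability tending to one,
each $w$ occurs at least $m\ell_w$ times in $w^n$. In that case, select
positions that carry $\Psi^{\ox m}$ and apply to them the POVM of
Eq.~\eqref{eq:SVW} for $\Psi$. At most $\tau n+\ell+m|\cW|$ positions
remain, and we measure each of them in a fixed basis. For all other $w^n$,
we measure every position in that basis.

Given $w^n$, the separately measured parts are independent, so their
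mutual informations add. A single position contributes at most $b$. Hence
\[
  \limsup_{n\to\infty}\frac1nI(Y:{A''}^n|W^n)
  \leq[a]_++\frac{2b|\cW|}{\ell}+b\tau.
\]
It remains to take $\ell$ large and $\tau$ small.
\end{proof}

\begin{theorem}
\label{thm:main}
For every assisted wiretap channel $(\cN,\zeta)$ and every test state
$\beta$,
\begin{multline}
  \label{eq:main}
  P(\cN,\zeta)\geq I(W:\hB)_\gamma+I(R\rangle\hB W)_\gamma\\
  -\max\bigl\{L(\beta),\ I(W:A'')_\beta+[I(R\rangle A''W)_\beta]_+\bigr\}.
\end{multline}
\end{theorem}

We denote the supremum of the right hand side by $\Pq(\cN,\zeta)$.
A trivial $R$ gives back Eq.~\eqref{eq:AHW}, so the theorem asserts
$\Pc\leq\Pq\leq P$.

\begin{proof}
Measure $R^n$ in $\beta^{\ox n}$ as in Lemma~\ref{lem:measure}. This does
not change the marginal on ${A''}^n$. We thus obtain a test state
$\widetilde\beta$ for $(\cN^{\ox n},\zeta^{\ox n})$ with
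$\widetilde U=U^n$, $\widetilde V=V^nY$ and no quantum auxiliary system.
For $F\in\{\hB,\hE,A''\}$ let $y_F=\frac1nI(Y:F^n|W^n)$. By the chain
rule,
\begin{align*}
  I(\widetilde U\widetilde V:F^n)&=nI(W:F)+ny_F,\\
  L(\widetilde\beta)&=nL(\beta)+ny_{\hE}.
\end{align*}
Eqs.~\eqref{eq:block} and \eqref{eq:AHW} now show that $P(\cN,\zeta)$ is
at least the smaller of
\begin{align}
  &I(W:\hB)-L(\beta)+y_{\hB}-y_{\hE},\label{eq:first}\\
  &I(W:\hB)-I(W:A'')+y_{\hB}-y_{A''}.\label{eq:second}
\end{align}

To bound $y_{\hB}-y_{\hE}$ we use the argument of Schumacher and
Westmoreland \cite{SW}. Fix $w^n$, and purify the state $\gamma_{w^n}$ of
$R^n\hB^n\hE^n$ by a system $T$. The POVM has rank one, so each outcome
leaves $\hB^n\hE^nT$ in a pure state. Thus $S(\hB^n|Y)=S(\hE^nT|Y)$, and
for this $w^n$,
\begin{align*}
  I(Y:\hB^n)-I(Y:\hE^n)
   &\geq I(Y:\hB^n)-I(Y:\hE^nT)\\
   &=S(\hB^n)-S(\hE^nT)\\
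   &=I(R^n\rangle\hB^n)_{\gamma_{w^n}}.
\end{align*}
Averaging over $w^n$ gives
\[
  y_{\hB}\geq y_{\hB}-y_{\hE}\geq I(R\rangle\hB W)_\gamma.
\]
By Lemma~\ref{lem:measure},
$y_{A''}\leq[I(R\rangle A''W)_\beta]_++\epsilon$. Insert these bounds in
Eqs.~\eqref{eq:first} and \eqref{eq:second}, and let $\epsilon\to0$.
\end{proof}

\begin{remark}
\normalfont
The proof does not use the product form of $\cN\ox\cZ$, and
Eq.~\eqref{eq:block} holds for any memoryless model. So
Eq.~\eqref{eq:main} is also valid for an arbitrary channel
$AA''\to\hB\hE$, which is the setting of \cite{AHW}.
\end{remark}

A useful special case has trivial $U$ and $V$, $R=R_0R_1$ and
$\beta=\varphi_\rho^{R_0A}\ox\phi_0^{R_1A''}$. Then $L(\beta)=0$, and for
every input state $\rho$ we get
\begin{equation}
  \label{eq:product}
  \Pq(\cN,\zeta)\geq I_c(\rho)+I(A'\rangle B')_\zeta
   -[S(A')_\zeta-S(\rho)]_+.
\end{equation}

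\section{Optimality and strict improvement}
\label{sec:tight}
We begin with the ideal $d$-dimensional channel $\id_d$, which gives Eve
no output, assisted by dephased Bell pairs
\[
  \zeta_p=(1-p)\Phi^++p\,\Phi^-,\qquad
  \ket{\Phi^\pm}=\tfrac1{\sqrt2}(\ket{00}\pm\ket{11}).
\]
Fix $0<p<\frac12$ and let $\theta=1-2p$. Bob's part of $\cZ$ then acts on
each qubit as $\cD(\rho)=(1-p)\rho+pZ\rho Z$, with $Z$ the Pauli matrix.
Put $c(t)=1-h(\frac{1-t}2)$, which increases from $0$ to $1$ on $[0,1]$.
Define $f$ by
\[
  f(c(t))=c(\theta t)\quad(0\leq t\leq1),
\]
and by $f(x)=1-h(p)$ for $x\geq1$. For $0<t<1$,
\[
  f'(c(t))=\frac{\theta\artanh(\theta t)}{\artanh t}.
\]
Numerator and denominator vanish at $0$, and the ratio of their
derivatives, $\theta^2(1-t^2)/(1-\theta^2t^2)$, is strictly decreasing.
So $f'$ decreases strictly from $\theta^2$ to $0$. Consequently $f$ is
strictly increasing and strictly concave on $[0,1]$, which is the analytic
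content of Mrs.~Gerber's lemma \cite{WZ}, and it has Lipschitz constant
$\theta^2<1$ on $[0,\infty)$.

\begin{theorem}
\label{thm:dephased}
Let $0<p<\frac12$, let $d\geq2$ and $r\geq1$ be integers, and let $\zeta$
be any state with $\zeta^{A'B'}=\zeta_p^{\ox r}$. Then
\begin{equation}
  \label{eq:dephased}
  P(\id_d,\zeta)=\Pq(\id_d,\zeta)=\log d+rf\Bigl(\frac{\log d}{r}\Bigr).
\end{equation}
If $r>\log d$, then for every $k\geq1$,
\begin{equation}
  \label{eq:strict}
  \frac1k\Pc(\id_d^{\ox k},\zeta^{\ox k})<P(\id_d,\zeta).
\end{equation}
\end{theorem}

The converse needs a bound on the coherence that survives $\cD$ in the
presence of a quantum reference. Its equality case will give
Eq.~\eqref{eq:strict}. For a state $\eta$ of $r$ qubits and an arbitrary
reference system, let $\Delta$ dephase the qubits completely in the $Z$
basis, and put
\[
  \Gamma(\eta)=S(\Delta\eta)-S(\eta)=D(\eta\|\Delta\eta).
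\]

\begin{lemma}
\label{lem:gerber}
Every such state satisfies
$\Gamma(\cD^{\ox r}\eta)\leq rf(\Gamma(\eta)/r)$. If equality holds and
$\Gamma(\eta)<r$, then the support of $\eta$ is invariant under each of
$Z_1,\ldots,Z_r$.
\end{lemma}

\begin{proof}
First let $r=1$. Put $\sigma=\frac12(\eta+Z\eta Z)=\Delta\eta$ and
$X=\eta-\sigma$, so that $\cD\eta=\sigma+\theta X$. The function
$g(s)=\|X-s\sigma\|_1$ is convex. It is even, because conjugation by $Z$
fixes $\sigma$ and negates $X$. It equals $|s|$ for $|s|\geq1$, because
$-\sigma\leq X\leq\sigma$ and $\Tr X=0$. Hence the distribution $g''/2$ is
a symmetric probability measure on $[-1,1]$, and $g(s)$ is the mean of
$|t-s|$ under it. Folding this measure gives a probability measure $\nu$
on $[0,1]$ with $g(s)=\int\max\{|s|,t\}\,d\nu(t)$. Therefore, for all
real $v$,
\begin{align*}
  \Tr(\sigma+vX)_-&=\tfrac12\bigl(\|\sigma+vX\|_1-1\bigr)\\
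   &=\int\tfrac12\bigl[|v|t-1\bigr]_+\,d\nu(t)\\
   &=\int\Tr\bigl(\tfrac12(\1+vtZ)\bigr)_-\,d\nu(t),
\end{align*}
where the last trace is over a single qubit. For $0\leq u\leq1$ we have
$D(\frac12(\1+utZ)\|\frac12\1)=c(ut)$. So Eq.~\eqref{eq:Frenkel} and
Tonelli's theorem yield
\[
  \Gamma(\sigma+uX)=D(\sigma+uX\|\sigma)=\int c(ut)\,d\nu(t).
\]
Taking $u=\theta$ and $u=1$, Jensen's inequality gives
\[
  \Gamma(\cD\eta)=\int f(c(t))\,d\nu(t)\leq f(\Gamma(\eta)).
\]
In the case of equality, $\nu$ is a point mass at some $t$, and $t<1$ if
$\Gamma(\eta)<1$. Choose $v>1$ with $vt\leq1$. Then $\sigma+vX\geq0$, that
is, $(v+1)\eta\geq(v-1)Z\eta Z$. So $Z$ preserves the support of $\eta$.

For general $r$, let $\Delta_i$, $\cD_i$ and $\Gamma_i$ refer to qubit
$i$, with all other systems as the reference. Write
$\Delta_{<i}=\Delta_1\cdots\Delta_{i-1}$. The numbers
$x_i=\Gamma_i(\Delta_{<i}\eta)$ lie in $[0,1]$, and their sum telescopes
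to $\Gamma(\eta)$. By data processing, channels on the other qubits do not
increase $\Gamma_i$. Thus
\begin{align*}
  \Gamma(\cD^{\ox r}\eta)
  &=\sum_i\Gamma_i(\Delta_{<i}\cD^{\ox r}\eta)
   \leq\sum_i\Gamma_i(\cD_i\Delta_{<i}\eta)\\
  &\leq\sum_if(x_i)\leq rf(\Gamma(\eta)/r).
\end{align*}
Suppose that equality holds and $\Gamma(\eta)<r$. Then
$x_1=\Gamma(\eta)/r<1$ and $\Gamma_1(\cD_1\eta)=f(x_1)$, so $Z_1$
preserves the support of $\eta$. The order of the qubits was arbitrary, so
every $Z_i$ does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dephased}]
Take $\phi_0=(\Phi^+)^{\ox r}$, so that $\alpha$ is maximally mixed, and
abbreviate $x=(\log d)/r$.

For the direct part, choose $t$ with $c(t)=\min\{x,1\}$ and put
$\delta=(1-t)/2$. Let $U$ and $V$ be trivial, $R=R_0R_1$, and
\[
  \beta=\Phi_d^{R_0A}\ox(\zeta_\delta^{\ox r})^{R_1A''},
\]
with $\Phi_d$ maximally entangled of Schmidt rank $d$. Then $L(\beta)=0$
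and
\begin{align*}
  I(R\rangle A'')_\beta&=rc(t)-\log d\leq0,\\
  I(R\rangle\hB)_\gamma&=\log d+rc(\theta t)=\log d+rf(x).
\end{align*}
Hence $P\geq\Pq\geq\log d+rf(x)$.

For the upper bounds, define for states $\eta$ on $AA''$
\[
  G(\eta)=S(\eta^{A''})-S(\cD^{\ox r}\eta).
\]
We claim that
\begin{equation}
  \label{eq:G}
  \max_\eta G(\eta)\leq rf(x),\quad\text{strictly if }x<1.
\end{equation}
The maximum exists by compactness. Given $\eta$, let
$a=S(\Delta\eta)-S(\eta^{A''})$. Since $\Delta\eta$ is classical on $A''$,
we have $S(\Delta\eta)\geq S(\Delta\eta^{A''})\geq S(\eta^{A''})$, so
$a\geq0$. Moreover,
\[
  \Gamma(\eta)=a-S(A|A'')_\eta\leq a+\log d.
\]
By Lemma~\ref{lem:gerber} and the Lipschitz bound on $f$,
\begin{align*}
  G(\eta)&=\Gamma(\cD^{\ox r}\eta)-a\leq rf(\Gamma(\eta)/r)-a\\
   &\leq rf(x)-(1-\theta^2)a.
\end{align*}

Now suppose that $x<1$ and $G(\eta)=rf(x)$. Then $a=0$. As $f$ is strictly
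increasing on $[0,1]$, also $\Gamma(\eta)=\log d<r$, whence
$S(A|A'')_\eta=-\log d$. Furthermore, equality holds in
Lemma~\ref{lem:gerber}. The support of $\eta$ is therefore invariant under
all $Z_i$, and so under the projections onto the computational basis
vectors of $A''$. It follows that the support contains a product vector
$\ket\xi$. Write $\eta=\kappa\proj\xi+(1-\kappa)\eta'$ with $\kappa>0$ and
a state $\eta'$. Concavity of the conditional entropy gives
$S(A|A'')_\eta\geq-(1-\kappa)\log d$, a contradiction. This proves
Eq.~\eqref{eq:G}.

Consider any ensemble $\{q(w),\eta_w\}$ on $AA''$ whose average marginal
on $A''$ is $\alpha$. Then $S(A'')=r$ and $S(\hB)\leq\log d+r$, so
\begin{equation}
  \label{eq:ensemble}
  I(W:\hB)-I(W:A'')\leq\log d+\sum_wq(w)G(\eta_w).
\end{equation}
Passing to $k$ copies replaces $(d,r)$ by $(d^k,kr)$ and leaves $x$
unchanged. The ensembles in Eq.~\eqref{eq:multi} have $I(M:{A''}^k)=0$, so
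Eqs.~\eqref{eq:G} and \eqref{eq:ensemble} give $P\leq\log d+rf(x)$.
Finally, the right hand side of Eq.~\eqref{eq:AHW} is at most the left
hand side of Eq.~\eqref{eq:ensemble}. The strict form of
Eq.~\eqref{eq:G}, for $k$ copies, thus proves Eq.~\eqref{eq:strict}.
\end{proof}

We turn to noisy channels that leak to Eve. Call $\cN$ \emph{degradable}
if it is an isometry and Eve's output can be obtained from Bob's by a
fixed channel. Call $\zeta$ \emph{degradable} if it is pure on $A'B'E'$
and some channel $B'\to E'$ maps $\zeta^{A'B'}$ to $\zeta^{A'E'}$;
equivalently, $\cZ$ is degradable. Without assistance, a degradable $\cN$
has private capacity $P(\cN)=\max_\rho I_c(\rho)$ \cite{Smith}.

\begin{theorem}
\label{thm:degradable}
Let $\cN$ and $\zeta$ be degradable. Then $P(\cN,\zeta)=\Pq(\cN,\zeta)$ in
each of the following cases.
\begin{enumerate}
\item Some maximiser $\rho_*$ of $I_c$ has $S(\rho_*)\geq S(A')_\zeta$.
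In this case
\[
  P(\cN,\zeta)=P(\cN)+I(A'\rangle B')_\zeta.
\]
\item The state $\zeta^{A'B'}$ is pure. In this case
\[
  P(\cN,\zeta)=\max_\rho\bigl(I_c(\rho)+\min\{S(\rho),S(A')_\zeta\}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K=I(A'\rangle B')_\zeta$; in the second case $K=S(A')_\zeta$.
Eq.~\eqref{eq:product} shows that $\Pq$ is at least the stated value in
both cases. It therefore suffices to prove
\begin{equation}
  \label{eq:upper}
  P(\cN,\zeta)\leq\max_\rho\bigl(I_c(\rho)+\min\{S(\rho),K\}\bigr).
\end{equation}

The coherent information of a degradable channel is a conditional entropy
of the output of the dilated degrading map \cite{DS}. It is therefore
concave in the input, and subadditive over tensor products of degradable
channels. Being concave and zero on pure inputs, it is also nonnegative.

Take an ensemble $\{q(m),\eta_m\}$ as in Eq.~\eqref{eq:multi}, with
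average $\overline\eta$. Let $\rho$ be the mean of the $n$ marginals of
$\overline\eta$ on the individual systems $A$. Let $J$ denote the coherent
information of the degradable channel $(\cN\ox\cZ)^{\ox n}$, as a function
of its input. The coherent information of $\cZ$ at $\alpha$ is $K$, so
\begin{align*}
  I(M:\hB^n)-I(M:\hE^n)&=J(\overline\eta)-\sum_mq(m)J(\eta_m)\\
   &\leq J(\overline\eta)\leq n\bigl(I_c(\rho)+K\bigr).
\end{align*}
On the other hand, $I(M:{A''}^n)=0$, and $M{A''}^n$ can be produced from a
system $T$ that purifies $\overline\eta^{A^n}$. By data processing,
subadditivity and concavity,
\begin{align*}
  I(M:\hB^n)&\leq I(M:B^n|{A''}^n)\leq I(M{A''}^n:B^n)\\
   &\leq I(T:B^n)\leq n\bigl(I_c(\rho)+S(\rho)\bigr).
\end{align*}
Both bounds involve the same $\rho$, which proves Eq.~\eqref{eq:upper}.
\end{proof}

Our last result measures how far apart the bounds can be. Let $C(\cN_B)$ be
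the classical capacity of $\cN_B$, and
$C_E(\cN_B)=\max_\rho(I_c(\rho)+S(\rho))$ its entanglement-assisted
capacity \cite{BSST}.

\begin{proposition}
\label{prop:gap}
For every wiretap channel $\cN$, every $k\geq1$ and every $\epsilon>0$,
there is a pure state $\zeta^{A'B'}$, with trivial $E'$, such that
$\Pq(\cN,\zeta)=P(\cN,\zeta)=C_E(\cN_B)$ and
\[
  \frac1j\Pc(\cN^{\ox j},\zeta^{\ox j})\leq C(\cN_B)+\epsilon
  \qquad(1\leq j\leq k).
\]
Moreover, for every $m\geq1$ one can choose $\cN$ with $C_E(\cN_B)\geq m$
and $C(\cN_B)\leq\epsilon$.
\end{proposition}

\begin{proof}
Let
$\ket\zeta=\sqrt{1-\kappa}\,\ket{00}+\sqrt{\kappa/\ell}\,
\sum_{i=1}^{\ell}\ket{ii}$,
where $\kappa>0$ is small and $\ell$ is so large that
$\kappa\log\ell\geq\log|A|$. Then $S(A')\geq S(\rho)$ for all $\rho$, and
Eq.~\eqref{eq:product} gives $\Pq\geq C_E(\cN_B)$. Also
$P\leq C_E(\cN_B)$ by \cite{BSST}.

Here $\cZ$ is unitary. So for a test state on $j\leq k$ copies, the right
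hand side of Eq.~\eqref{eq:AHW} is at most
\[
  I(W:B^j|{A''}^j)\leq I(W:B^j)+I({A''}^j:B^j|W).
\]
The first term is at most $jC(\cN_B)$. For the second, let $\omega$ be the
state of $WB^j{A''}^j$. Its marginal on ${A''}^j$ has weight at least
$1-k\kappa$ on $\ket0^{\ox j}$. Projecting a purification onto this vector
moves it by at most $\sqrt{k\kappa}$ in trace distance. By the triangle
inequality, $\omega$ is then within trace distance $\delta=2\sqrt{k\kappa}$
of $\omega^{WB^j}\ox\proj0^{\ox j}$. For $\delta\leq1$, continuity of the
conditional entropy \cite[Lemma~2]{Winter} gives
\[
  I({A''}^j:B^j|W)\leq2\delta j\log|B|
   +(1+\delta)h\Bigl(\frac{\delta}{1+\delta}\Bigr).
\]
This does not depend on $\ell$ or on the test state, and it is below
$\epsilon$ for small $\kappa$.

For the last claim, let $E$ be trivial and $\cN_B=\cT^{\ox m}$, where
$\cT(\rho)=(\1-\rho^{\top})/(d-1)$ is the Werner-Holevo channel. The
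minimum output entropy of $\cT^{\ox n}$ is $n\log(d-1)$ \cite{MY}. Hence
$C(\cN_B)\leq m\log\frac d{d-1}\leq\epsilon$ for large $d$. The Choi state
of $\cT$ is maximally mixed on the antisymmetric subspace, so
$C_E(\cN_B)\geq m\bigl(2\log d-\log\binom d2\bigr)\geq m$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
The quantum auxiliary system turns the regularised expression
\eqref{eq:multi} into a closed formula in several cases. For example, let
$\cN$ be the $d$-dimensional erasure channel with erasure probability
$e\leq\frac12$, where Eve receives what is erased.
Theorem~\ref{thm:degradable} gives
\[
  P(\cN,\zeta)=(1-2e)\log d+I(A'\rangle B')_\zeta
\]
for every degradable $\zeta$ with $S(A')\leq\log d$. For a qubit channel
with phase-flip probability $e$, assisted by one pair $\zeta_p$, and with
both environments given to Eve, it gives $2-h(e)-h(p)$.

In Theorem~\ref{thm:dephased} secrecy is automatic, so
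Eq.~\eqref{eq:dephased} is also the dense coding capacity of Horodecki
\emph{et al.}\ \cite{HHHLT} for these states, with unrestricted encoders.
Each additional pair strictly increases it. For $p=0.1$ and a qubit
channel, one pair gives about $1.531$ bits and two pairs give about
$1.605$ bits. As $r\to\infty$, the rate per qubit tends to
\[
  1+f'(0)=1+(1-2p)^2,
\]
here $1.64$. This limit belongs to the regime of vanishing quantum
communication examined in \cite{Wilde}, whereas Eq.~\eqref{eq:dephased}
covers every ratio of pairs to qubits.

The test states used in Section~\ref{sec:tight} are products of a channel
part and a resource part. Their rates can also be understood through the
father protocol, state redistribution and dense coding \cite{DHW,YD}, and
the gap in Proposition~\ref{prop:gap} reflects the block length that
entanglement concentration needs. Theorem~\ref{thm:main} accounts for these
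rates and for Gel'fand-Pinsker wiretap coding in one formula, and it allows
test states that are arbitrarily correlated across $A$ and $A''$.

We do not claim that $\Pq=P$ in general, and we have no bound on the
dimension of $R$ needed to approach $\Pq$. Two natural cases remain open
here: degradable pairs outside the two cases of
Theorem~\ref{thm:degradable}, and the ideal channel assisted by a general
maximally correlated state.

\end{document}
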